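\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\pML}{p^{\mathrm{ML}}}
\newcommand{\pSNML}{p^{\mathrm{SNML}}}
\newcommand{\pw}{p^{w\text{-}\mathrm{SNML}}}
\newcommand{\thML}{\theta^{\mathrm{ML}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\conv}{conv}

\title{When is Laplace's rule of succession Bayesian?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
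\maketitle

After $k$ heads in $t$ tosses of a coin, Laplace's rule gives heads the
probability $(k+1)/(t+2)$. There are two ways to arrive at this number.
One is to average over a uniform prior on the bias. The other uses no
prior: add a possible next outcome to the data, refit by maximum
likelihood (ML), record the refitted probability of that outcome, and
normalize over outcomes. The second recipe makes sense in a general
statistical model. It is a \emph{sequential normalized maximum
likelihood} (SNML) predictor \cite{RR08}, and Ollivier \cite{Oll15} put it
forward as the general form of Laplace's rule.

Ollivier proved that in an exponential family, the Bayesian predictor
with the Jeffreys prior lies halfway between the ML and SNML predictors,
up to $O(1/t^2)$. So SNML by itself corrects ML twice as much as the
Jeffreys predictor does. For a coin, a change of prior accounts for the
excess. For which other models does Laplace's rule come from a prior?

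We answer this for smooth models of any dimension, exponential or not
(Theorem~\ref{thm:main}). Laplace's rule is Bayesian at order $1/t$ if and
only if the model consists of finitely many coins, each tossed at most
once, the decision to toss being an affine function of the earlier
results. The prior is then necessarily Laplace's: uniform on the mean
parameter. These models include all discrete decomposable graphical
models. The theorem also gives a converse to Ollivier's. His formula
characterizes exponential families, and outside these coin models his
coefficient $1/2$ is the only one that works.

At order $1/t^2$, the gap between Laplace's rule and Laplace's prior is
given by the gradient of the scalar curvature of the Fisher metric. It
vanishes only for products of multinomials, where the two predictors are
equal (Theorem~\ref{thm:second}). Along the way we determine all
exponential families that are minimal submanifolds for the Fisher metric.

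\paragraph{Notation and statements.}
Consider an i.i.d.\ model $p_\theta(x)$ with $d\geq1$ parameters, score
$s_y\deq\partial_\theta\ln p_\theta(y)$ and Fisher matrix $\I(\theta)$.
Write $\langle u,v\rangle_F\deq u^\top\I^{-1}v$. Let $\thML_t$ be the ML
estimate from $x_{1:t}$, and $\theta^{+y}_t$ the ML estimate from
$x_{1:t}$ followed by $y$. Given a weight $w(\theta)>0$, the predictors of
\cite{Oll15} are
\begin{equation}
\pML(y)\deq p_{\thML_t}(y),\qquad
\pw(y)\propto w(\theta^{+y}_t)\,p_{\theta^{+y}_t}(y).
\end{equation}
Laplace's rule $\pSNML$ is the case $w=1$. We compare the mixtures
\begin{equation}
p^{\lambda,w}\deq(1-\lambda)\,\pML+\lambda\,\pw
\end{equation}
with the Bayesian predictor $p^\pi$ for a prior
$\pi=\alpha(\theta)\,\dd\theta$.

\begin{defi}
Take $d$ coins with unknown biases $q_1,\dots,q_d\in(0,1)$ and go through
them in order. Coin $i$ is tossed if $c_i(b_1,\dots,b_{i-1})=1$. Set
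$b_i=1$ if it is tossed and shows heads, and $b_i=0$ otherwise. Here each
$c_i$ is a fixed \emph{affine} function which, on the possible values of
$(b_1,\dots,b_{i-1})$, takes values in $\{0,1\}$ and is not always $0$.
The resulting model
\begin{equation}
\label{eq:coin}
p_q(b)=\prod_{i=1}^d q_i^{b_i}(1-q_i)^{c_i-b_i}
\end{equation}
is a \emph{coin family}. So is any model having a sufficient statistic
with law \eqref{eq:coin}.
\end{defi}

The logarithm of \eqref{eq:coin} is affine in $b$. The coefficient of
$b_i$ is $\ln\frac{q_i}{1-q_i}$ plus a function of $q_{i+1},\dots,q_d$, so
these coefficients range over all of $\R^d$. Thus \eqref{eq:coin} is the
full exponential family generated by the counting measure on the possible
values of $b$.\footnote{These values are the vertices of a $0/1$ Nakajima
polytope, in the terminology of toric geometry \cite{DHZ01}.}

The choice $c_i=1$ gives independent coins, and
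$c_i=1-b_1-\dots-b_{i-1}$ gives the multinomial (one draw from $d+1$
categories). A discrete decomposable graphical model is a coin family:
reveal the variables in an order for which the earlier neighbors of each
one form a clique. So is a Markov path from a source to a sink of a
directed acyclic graph, because the indicator of a vertex is the sum of
the indicators of its incoming edges. In dimension $1$ the only coin
family is Bernoulli.

\begin{thm}
\label{thm:main}
Let $0<\lambda\leq1$. Under the regularity assumptions below,
$p^{\lambda,w}(y)/p^\pi(y)=1+o(1/t)$ for every $y$ and every regular
sequence if and only if both of the following hold.
\begin{enumerate}
\item[(i)] The model is an open subset of an exponential family, and this
family is a coin family if $\lambda\neq1/2$.
\item[(ii)] In the natural parametrization,
$\pi(\dd\theta)\propto\big(w(\theta)\det\I(\theta)\big)^\lambda\,\dd\theta$.
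\end{enumerate}
The ratio is then $1+O(1/t^2)$.
\end{thm}

Sufficiency for $\lambda=1/2$ is Theorem~1 of \cite{Oll15}. For
$\lambda=w=1$, the prior $\det\I\,\dd\theta$ is Lebesgue measure on the
mean parameter. The value $\lambda=0$ has to be excluded: in every
discrete Bayesian network, exponential or not, $\pML$ is the Bayesian
predictor for a product of Haldane priors.

\begin{thm}
\label{thm:second}
Consider a coin family, with $\pi$ uniform on the mean parameter. Let
$\Scal$ be the scalar curvature of the Fisher metric. Then, uniformly for
$\theta=\thML_t$ in a compact set,
\begin{equation}
\label{eq:second}
\frac{p^\pi(y)}{\pSNML(y)}=
1-\frac{2}{t^2}\,\big\langle\partial_\theta\Scal,\,
\partial_\theta\ln p_\theta(y)\big\rangle_F+O(1/t^3).
\end{equation}
If the family is a product of independent multinomials, then $\Scal$ is
constant and $\pSNML=p^\pi$ exactly. Otherwise $\Scal$ is unbounded, so
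the two predictors differ at order $1/t^2$.
\end{thm}

For instance, toss one coin and, on heads, two more. If the first coin
has shown tails $k$ times in $t$ observations, the probabilities that it
does so again are
\[
p^\pi=\frac{k+1}{t+4},\qquad
\pSNML=\frac{k+1}{t+4+\frac1{t-k+1}}.
\]

The name SNML is also used for the predictor that normalizes the
maximized likelihood of the \emph{whole} sequence. Its exact agreement
with a Bayesian predictor was settled for one-dimensional exponential
families in \cite{BGHHK13} and studied further in \cite{Har18}. That
predictor is not Laplace's rule for a coin, and it matches the Jeffreys
predictor at order $1/t$ in every exponential family, so the question is
a different one.

Closer to our results are \cite{GdR05,GK10}. They show, for
one-dimensional exponential families, that plug-in predictors lose the
optimal redundancy $\frac12\ln t$ when the model is wrong, and they single
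out Bernoulli as the exception. For ML and SNML we obtain the list of
exceptions in every dimension. Here regret means cumulated log-loss minus
that of the best $\theta$ in hindsight, ignoring the initial steps at
which the predictor is undefined.

\begin{cor}
\label{cor:regret}
Consider an exponential family on a compact sample space, and let
$\lambda\in[0,1]$, $\lambda\neq1/2$. For a coin family, the regret of
$p^{\lambda,1}$ is $\frac d2\ln t+O(1)$ on every sequence whose ML
estimate eventually stays in a compact set. For any other family, there
is such a sequence on which the regret is equivalent to $c\ln t$ with
$c>d/2$.
\end{cor}

\paragraph{Regularity assumptions.}
As in \cite{Oll15}, the sample space $\X$ is compact; we take it metric,
with a reference measure of full support. The parameter space $\Theta$ is
a connected manifold. The function $\ln p_\theta(x)$ and all its
$\theta$-derivatives are continuous in $(\theta,x)$, and $\I$ is positive
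definite. The functions $w$ and $\alpha$ are smooth and positive, and
$\pi$ has finite mass.

For a finite signed measure $P$ on $\X$, put
\[
L_P(\theta)\deq\int\ln p_\theta\,\dd P,\qquad
J_P\deq-\partial^2_\theta L_P.
\]
A probability measure $P$ is \emph{regular} if $L_P$ has a non-degenerate
maximum $\theta_P$ that is well separated: for each neighborhood $U$ of
$\theta_P$ there is $\delta>0$ such that
$\sup_{\Theta\setminus U}L_{P'}\leq L_{P'}(\theta_P)-\delta$ for all
probability measures $P'$ weakly close to $P$. A sequence is
\emph{regular} if its empirical distribution converges weakly to a
regular measure. Laplace's method applies along such sequences.

We assume that each $p_\theta$ has a weak neighborhood consisting of
regular measures. This implies identifiability. It holds for open subsets
of exponential families, and for all embedded submanifolds of the open
probability simplex on a finite set. The limit of a regular sequence need
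not belong to the model.

\paragraph{Comparing the two predictors.}
We now describe the steps leading to Theorem~\ref{thm:main}; all proofs
come at the end. The first step turns the agreement of predictors into a
differential equation in the data.

A non-degenerate critical point of $L_P$ moves smoothly with $P$. Call it
$\theta(P)$, and define locally
\[
\Phi(P)\deq L_P(\theta(P)),\qquad
\Lambda(P)\deq\ln\frac{\gamma}{|\det J_P|}(\theta(P)),\qquad
\text{where }\gamma\deq\alpha^2w^{-2\lambda}.
\]
Let $\partial_y$ be the derivative with respect to $P$ in the direction
of the Dirac mass at $y$.

\begin{prop}
\label{prop:eq}
We have $p^{\lambda,w}/p^\pi=1+o(1/t)$ on all regular sequences if and
only if
\begin{equation}
\label{eq:E}
(2\lambda-1)\,\partial_y^2\Phi=\partial_y\Lambda+2\lambda\Tr(J_P^{-1}\I)
\end{equation}
for every $y$, every signed measure $P$ and every non-degenerate critical
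point of $L_P$. The ratio is then $1+O(1/t^2)$.
\end{prop}

The three terms of \eqref{eq:E} are respectively quadratic, linear and
constant in the direction of differentiation. Taking three outcomes at a
time eliminates the last two terms. This leaves linear equations with
constant coefficients, which can be solved.\footnote{Recognizing sums of
functions of linear forms through such equations is a classical device,
see e.g.\ \cite{DS84}.} We use the result twice.

\begin{lem}
\label{lem:two}
Let $S\subset\R^k$, $k\geq2$, be contained in no affine hyperplane. Up to
scaling, finitely many linear forms $\ell$ take exactly two values on
$S$. Let $F,F_1,F_0$ be smooth functions on an open subset of $\R^k$, such
that the Hessian of $F$ is homogeneous of degree $-1$ and
\[
\partial_a^2F=\partial_aF_1+F_0\qquad\text{for all }a\in S.
\]
Then on some ball, with constants $\kappa_\ell$ indexed by these forms,
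\[
\partial^2F(n)=\sum_\ell\kappa_\ell\,\frac{\ell\otimes\ell}{\ell(n)}.
\]
\end{lem}

\paragraph{Reducing to exponential families.}
In an exponential family, $J_P=P(\X)\,\I$ at any critical point. In any
other model, some signed measure of nonzero mass has a degenerate
critical point. We show that \eqref{eq:E} cannot hold in the presence of
such a point.

\begin{prop}
\label{prop:exp}
If \eqref{eq:E} holds with $0<\lambda\leq1$, then the model is an open
subset of an exponential family.
\end{prop}

For an exponential family with sufficient statistic $T$, the relevant
condition is the following:
\begin{equation}
\label{eq:M}
\text{for each $\theta$, }\
\|\partial_\theta\ln p_\theta(y)\|_F^2
\ \text{ is an affine function of }T(y).
\end{equation}

\begin{prop}
\label{prop:prior}
In an exponential family with natural parameter $\theta$, equation
\eqref{eq:E} holds if and only if $\alpha\propto(w\det\I)^\lambda$ and
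either $\lambda=1/2$ or \eqref{eq:M} holds.
\end{prop}

\paragraph{Finding the coins.}
The next statement needs no compactness of the sample space.

\begin{prop}
\label{prop:coin}
An exponential family satisfies \eqref{eq:M} on a nonempty open set of
parameters if and only if it is a coin family.
\end{prop}

Propositions~\ref{prop:eq}, \ref{prop:exp}, \ref{prop:prior} and
\ref{prop:coin} together prove Theorem~\ref{thm:main}.

To prove Proposition~\ref{prop:coin}, we deduce from Lemma~\ref{lem:two}
that $T$ takes finitely many values and that each ML probability is a
product of powers of event counts. Products of this kind are the Horn
parametrizations known from models with a rational ML estimator
\cite{Huh14,DMS21}. The classification of log-linear models with that
property is listed as open from dimension $3$ on in \cite{DLLPRW26}. In
our case the counts are polynomials of degree at most one in each
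variable, and a descent on their irreducible factors finds the coin that
is tossed last.

\paragraph{Intrinsic viewpoint.}
The map $\theta\mapsto2\sqrt{p_\theta}$ embeds the model, with its Fisher
metric, isometrically into the sphere of radius $2$ in $L^2$. In the
natural parametrization of an exponential family,
\[
\Tr\big(\I^{-1}\partial^2_\theta\sqrt{p_\theta(y)}\big)=
\big(\tfrac14\|s_y\|_F^2-\tfrac d2\big)\sqrt{p_\theta(y)}.
\]
The mean curvature in the sphere vanishes exactly when this function lies
in the span of $\sqrt{p_\theta}$ and its first derivatives, which is
condition \eqref{eq:M}. So Proposition~\ref{prop:coin} says that
\emph{the exponential families that are minimal submanifolds are exactly
the coin families}. By Theorem~\ref{thm:second}, those that also have
constant scalar curvature are the products of multinomials.

This explains the coefficient $1/2$. Komaki \cite{Kom96} showed that a
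Bayesian predictor leaves the model along the mixture mean curvature
vector, by an amount that does not depend on the prior. In an exponential
family, $p^{\lambda,w}$ moves $2\lambda$ times as far in that direction.
The two can agree only if $\lambda=1/2$ or the vector is zero.

\paragraph{Proofs.}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
We use two expansions valid for general smooth models
\cite[Proposition~3, its weighted form, and Proposition~4]{Oll15}; the
second rests on \cite{TK86}. With $P$ the empirical distribution,
$J=J_P$, and everything evaluated at $\thML_t$, we have up to $O(1/t^2)$
\begin{align}
\label{eq:snml}
\frac{\pw(y)}{\pML(y)}&=1+\frac1t\Big(s_y^\top J^{-1}(s_y+\partial_\theta\ln
w)-\Tr(J^{-1}\I)\Big),\\
\frac{p^\pi(y)}{\pML(y)}&=1+\frac1{2t}\Big(s_y^\top
J^{-1}\Big(s_y+\partial_\theta\ln\frac{\alpha^2}{\det J}\Big)
+\Tr\big(J^{-1}\partial^2_\theta\ln p_\theta(y)\big)\Big).
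\end{align}
On the other hand $\partial_y\theta(P)=J^{-1}s_y$ and
$\partial_y\Phi=\ln p_\theta(y)$. So
$\partial_y^2\Phi=s_y^\top J^{-1}s_y$ and
\begin{equation}
\label{eq:dLambda}
\begin{split}
\partial_y\Lambda={}&s_y^\top J^{-1}\partial_\theta\ln\gamma
+\Tr\big(J^{-1}\partial^2_\theta\ln p_\theta(y)\big)\\
&+\sum_{i,j,k}(J^{-1}s_y)^k(J^{-1})^{ij}\,\partial_i\partial_j\partial_kL_P.
\end{split}
\end{equation}
Hence $2t(p^{\lambda,w}-p^\pi)/\pML$ is the difference of the two sides
of \eqref{eq:E}, up to $O(1/t)$. This proves sufficiency. Every
probability measure is the limit of the empirical distributions of some
sequence, so it also proves that \eqref{eq:E} is necessary at
$(P,\theta_P)$ for every regular $P$.

Now let $\theta$ be a non-degenerate critical point for a signed measure
$P$. For fixed $\theta$ and $y$, both sides of \eqref{eq:E} are rational
in $(\partial^2_\theta L_P,\partial^3_\theta L_P)$ and homogeneous of
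degree $-1$. Since $p_\theta$ has full support, there is a continuous $u$
such that $u\,p_\theta$ and $P$ give the same integrals to the first three
derivatives of $\ln p_\theta$. For small $\varepsilon$, the measure
$(1+\varepsilon u)p_\theta$ is a multiple of a regular one. Its maximum is
at $\theta$, because it lies in a neighborhood of $\theta$ where the
log-likelihood is strictly concave, and $\theta$ is critical. So
\eqref{eq:E} holds for $p_\theta+\varepsilon P$ as an identity between
rational functions of $\varepsilon$. Multiply by $\varepsilon$ and let
$\varepsilon\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
For $a,b,c\in S$, apply $\partial_b-\partial_c$ to the equation for $a$
and sum over cyclic permutations. The terms in $F_1$ and $F_0$ cancel,
and the Vandermonde identity gives
\[
\partial_{a-b}\,\partial_{b-c}\,\partial_{c-a}F=0.
\]
Let $\mathfrak a$ be the ideal generated by the cubics
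$\zeta\mapsto\zeta(a-b)\,\zeta(b-c)\,\zeta(c-a)$ on complex linear forms
$\zeta$. Then $f(\partial)F=0$ for all $f\in\mathfrak a$.

Differences of points of $S$ span $\R^k$, so a nonzero common zero
$\zeta$ takes exactly two values on $S$. Scale it so that they differ by
$1$. It then takes values in $\{0,\pm1\}$ on a fixed basis of differences.
So the projective zeros of $\mathfrak a$ are finitely many real points,
namely the forms $\ell$.

Each of them is a reduced point. Indeed, if
$\ell(a)=\ell(b)\neq\ell(c)$, the differential of the corresponding cubic
at $\ell$ is a nonzero multiple of $a-b$. These vectors span $\ker\ell$,
since together with one difference between the two levels of $\ell$ they
span $\R^k$.

It follows that in every large degree $N$, the ideal $\mathfrak a$
contains all homogeneous polynomials vanishing at the forms $\ell$. For
large $N$ the tensors $\ell^{\otimes N}$ are also linearly independent.
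By duality,
\[
\partial^NF(n)=\sum_\ell g_\ell(n)\,\ell^{\otimes N}
\]
with $g_\ell$ smooth and homogeneous of degree $1-N$. Comparing with the
same formula for $N+1$ shows that $\dd g_\ell$ is a multiple of $\ell$. On
a ball where no $\ell$ vanishes, $g_\ell$ is therefore a constant times
$\ell(n)^{1-N}$. So for suitable constants,
$\partial^2F-\sum\kappa_\ell\,\ell\otimes\ell/\ell(n)$ is a polynomial. It
is homogeneous of degree $-1$, hence zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Call $(P,\theta)$ \emph{singular} if $P(\X)\neq0$ and $\theta$ is a
degenerate critical point of $L_P$. Suppose that $Q$ has mass zero,
$\theta$ is critical for $L_Q$, and $J_Q$ has an eigenvalue $e\neq0$
relative to $\I$. Then
\begin{equation}
\label{eq:sing}
(p_\theta-Q/e,\ \theta)\quad\text{is singular.}
\end{equation}
If there is no singular pair, all such $Q$ thus have $J_Q=0$. By duality,
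the second derivatives of $\ln p_\theta$ lie in the space spanned by $1$
and the first derivatives. This $(d+1)$-dimensional space of functions is
then independent of $\theta$, and contains all differences
$\ln p_\theta-\ln p_{\theta_0}$. So the model is an open subset of a
$d$-dimensional exponential family.

It remains to exclude singular pairs. We only use smoothness,
connectedness, $\I>0$, and \eqref{eq:E} for some smooth $\gamma>0$.
Suppose that a model with these properties has a singular pair, and take
one with the smallest $d$. Let $r\geq1$ be the smallest value of
$\dim\ker J_P$ over its singular pairs.

\emph{Step 1. If $(P_0,\theta_0)$ is singular with an $r$-dimensional
kernel, then $\theta_0$ lies on an $r$-dimensional manifold of critical
points of $L_{P_0}$.}\footnote{This step follows the construction of
curvature surfaces and focal sets in submanifold geometry \cite{CR85}.}

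Let $W$ be the space of measures spanned by $p_{\theta_0}$ and its $d$
first derivatives. For $\theta$ near $\theta_0$, the map
$Q\mapsto\partial_\theta L_Q(\theta)$ from $W$ to $\R^d$ is onto. Its
kernel is spanned by a smooth $R(\theta)$ with
$R(\theta_0)=p_{\theta_0}$, so that $J_R>0$. Choose a smooth
$P'(\theta)\in P_0+W$ for which $\theta$ is critical, with
$P'(\theta_0)=P_0$.

Relative to $J_R$, the matrix $J_{P'}$ has $r$ eigenvalues near $0$. For
each of them, $(P'-eR,\theta)$ is singular. By minimality of $r$ they are
all equal, and their common value $e(\theta)$ is smooth. Put
$P(\theta)\deq P'-eR$ and $E\deq\ker J_{P(\theta)}(\theta)$, a space of
dimension $r$.

Let $(e_k)$ be a $J_R$-orthonormal basis of $E$ and
$\Pi\deq\sum e_ke_k^\top$. Apply \eqref{eq:E} at $\theta$ to
$P(\theta)+\varepsilon R(\theta)$, for which
$J^{-1}=\Pi/\varepsilon+O(1)$. By \eqref{eq:dLambda}, the only term of
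order $\varepsilon^{-2}$ has coefficient
$\sum_k\partial^3L_P(\Pi s_y,e_k,e_k)$. The vectors $\Pi s_y$ span $E$, so
\begin{equation}
\label{eq:trace}
\sum_k\partial^3L_P(v,e_k,e_k)=0\qquad\text{for all }v\in E.
\end{equation}

Let $\dot P\in W$ be the derivative of $P(\theta)$ in a direction $v$.
Differentiating the critical point equation gives
$\partial_\theta L_{\dot P}=J_Pv$. So $\dot P=0$ implies $v\in E$.
Conversely, $v\in E$ implies $\dot P=cR$ for some $c$. The derivative of a
symmetric matrix of constant rank vanishes as a bilinear form on its
kernel, so $cJ_R=\partial^3L_P(v,\cdot,\cdot)$ on $E\times E$. By
\eqref{eq:trace}, $c=0$. Thus $\theta\mapsto P(\theta)$ has constant rank
$d-r$, and its fiber over $P_0$ is the required manifold.

\emph{Step 2. We have $r=d$.}

Otherwise, choose local coordinates $\theta=(u,v)$ in which this manifold
is $\{v=0\}$. Then $L_{P_0}=c_0-\frac12v^\top K(u)v+O(|v|^3)$ with $K(u)$
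invertible. We show that the submodel $\{v=0\}$ satisfies \eqref{eq:E}.
Mark its quantities with a bar.

Let $u_0$ be a non-degenerate critical point of $L_P(\cdot,0)$, and
consider the measure $P+P_0/\varepsilon$. With $v=\varepsilon z$, its
critical point equations extend smoothly to $\varepsilon=0$, where they
read
\[
\partial_uL_P(u,0)=0,\qquad K(u)z=\partial_vL_P(u,0).
\]
The implicit function theorem gives a solution $(u,z)$ that is smooth in
$(P,\varepsilon)$. There, the blocks of $J$ are
$J_{uu}=\bar J+O(\varepsilon)$, $J_{uv}=O(1)$ and
$J_{vv}=K/\varepsilon+O(1)$. So $\Phi-c_0/\varepsilon$,
$\varepsilon^{d-r}\det J$ and $J^{-1}$ are smooth in $(P,\varepsilon)$. At
$\varepsilon=0$ they equal $\bar\Phi$, $\det K\det\bar J$ and
$\mathrm{diag}(\bar J^{-1},0)$. Letting $\varepsilon\to0$ in \eqref{eq:E}
gives \eqref{eq:E} for the submodel, with $\bar\gamma=\gamma/|\det K|$.
But $(P_0,\theta_0)$ is singular for the submodel too, which contradicts
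the minimality of $d$.

\emph{Step 3. The model has a sufficient statistic in $\R^{d+1}$.}

Fix a singular pair $(P_0,\theta_0)$, and define at $\theta_0$
\[
a(x)\deq\Big(-\tfrac1d\Tr\big(\I^{-1}\partial^2_\theta\ln
p_\theta(x)\big),\ s_x\Big)\in\R^{d+1}.
\]
Since $r=d$, every singular pair has $J=0$. By \eqref{eq:sing}, $J_Q$ is
then a multiple of $\I$ whenever $\theta_0$ is critical for $L_Q$ (reduce
to mass zero by subtracting a multiple of $p_{\theta_0}$). So if
$\int a\,\dd Q=0$ and $Q(\X)\neq0$, the pair $(Q,\theta_0)$ is singular.
The set of $\theta$ for which $(Q,\theta)$ is singular is closed, and it
is open by Step~1. Hence $L_Q$ is constant. Adding $P_0$ removes the
restriction on the mass of $Q$. By duality,
\[
p_\theta(x)=p_{\theta_0}(x)\,e^{\xi(\theta)\cdot a(x)}
\]
for some immersion $\xi$ with $\xi(\theta_0)=0$.

Let $\nu$ be the law of $a$ under $p_{\theta_0}$, with compact support $S$
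and mean $n_0=(1,0,\dots,0)$. The components of $a$ are linearly
independent, and $P_0$ annihilates them but not the constant $1$. So
\begin{equation}
\label{eq:nohyp}
\text{$S$ lies in no affine hyperplane.}
\end{equation}

Put $Z(\xi)\deq\int e^{\xi\cdot a}\,\nu(\dd a)$. The model covers a
neighborhood of $0$ in the hypersurface $\{Z=1\}$. Let $\K$ be the
interior of the convex cone generated by $S$, with the origin removed; it
is connected and contains $n_0$. For $n\in\K$ let
\[
\sigma(n)\deq\max\{\xi\cdot n:\ Z(\xi)\leq1\}.
\]
The maximum is attained, because a recession direction of $\{Z\leq1\}$ is
nonpositive on $S$, hence negative on $n$. The Hessian of $Z$ is positive
definite, and $Z<1$ somewhere since $\nabla Z(0)=n_0\neq0$. So the
maximizer is unique, equals $\nabla\sigma(n)$, and satisfies
\[
Z(\xi)=1,\qquad n=\tau(n)\,\nabla Z(\xi),\qquad\tau(n)>0.
\]
By the implicit function theorem, $\sigma$ and $\tau$ are analytic on
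$\K$. Both are homogeneous of degree $1$, $\sigma$ is convex,
$\tau(n_0)=1$, and $n/\tau(n)\in\conv S$.

If $n=\int a\,\dd P$ is near $n_0$, then
$\Phi(P)=L_P(\theta_0)+\sigma(n)$ and $J_P=\tau(n)\I$, and $\Lambda$
depends only on $n$. Thus, near $n_0$, equation \eqref{eq:E} becomes
\begin{equation}
\label{eq:Eumb}
(2\lambda-1)\,\partial_a^2\sigma=\partial_a\Lambda+2\lambda d/\tau
\qquad\text{for all }a\in S.
\end{equation}

\emph{Step 4. Equation \eqref{eq:Eumb} contradicts \eqref{eq:nohyp}.}

This is immediate for $\lambda=1/2$. Otherwise Lemma~\ref{lem:two} gives
$\partial^2\sigma=\sum\kappa_\ell\,\ell\otimes\ell/\ell(n)$, where we keep
only the nonzero terms. By analyticity this holds throughout $\K$ and has
no pole there. So each $\ell$ can be taken positive on $\K$, and its two
values on $S$ satisfy $0\leq\ell_-<\ell_+$. Integrating once,
$Z(\nabla\sigma)=1$ reads
\[
\int e^{\xi_1\cdot a}\prod_\ell\ell(n)^{\kappa_\ell\,\ell(a)}\,\nu(\dd a)=1
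\]
for a constant $\xi_1$. Continue this identity analytically along a
complex path ending at a generic point of a hyperplane $\{\ell=0\}$. If
$\ell_->0$ and $\kappa_\ell>0$, the left side tends to $0$. Hence
$\ell_->0$ implies $\kappa_\ell<0$.

On $S$ we have $\ell(a)^2=(\ell_-+\ell_+)\ell(a)-\ell_-\ell_+$. This turns
\eqref{eq:Eumb} into an affine identity in $a$. By \eqref{eq:nohyp} the
constant terms agree, so
\[
\frac{2\lambda d}{\tau(n)}=(2\lambda-1)\sum_{\ell:\ \ell_->0}
\frac{|\kappa_\ell|\,\ell_-\ell_+}{\ell(n)}
\]
near $n_0$, and then on $\K$ by analyticity. Thus $\lambda>1/2$, and
$\tau$ is a weighted harmonic mean of linear forms that are positive on
$S$. It therefore extends to a smooth concave function on an open convex
cone containing $S$ and $\K$.

Let $a\in S$. Letting $n\to a$ in $\K$ shows that $a/\tau(a)\in\conv S$.
The function
\[
\chi(v)\deq(2\lambda-1)\,\partial_v^2\sigma(n_0)-\partial_v\Lambda(n_0)-2\lambda d
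\]
is convex, zero on $S$, and negative at $0$. If $\tau(a)<1$, then $a$ is
a strict convex combination of $0$ and $a/\tau(a)$, which gives
$\chi(a)<0$. So $\tau(a)\geq1$. By concavity and homogeneity,
\[
\partial_a\tau(n_0)\geq\tau(a)\geq1\quad\text{on }S,\qquad
\int\partial_a\tau(n_0)\,\nu(\dd a)=\tau(n_0)=1.
\]
So the linear form $a\mapsto\partial_a\tau(n_0)$ equals $1$ on $S$,
contradicting \eqref{eq:nohyp}.
\end{proof}

The remaining proofs concern exponential families, in the following
homogeneous notation. Identify an outcome $y$ with the vector
$(1,T(y))\in\R^{d+1}$. Let $\nu$ be the base measure; its support $S$
spans $\R^{d+1}$. The data enter through $n=\sum_{i\leq t}x_i=(t,t\mu)$,
where $\mu$ is the ML estimate of the mean parameter. Put
$Z(\xi)\deq\int e^{\xi\cdot y}\nu(\dd y)$, define $\xi(n)$ by
$\nabla Z(\xi)=n$, and set
\[
m\deq e^{\xi\cdot y}\nu=t\,p_{\thML},\qquad
G\deq\partial^2Z=\int yy^\top m(\dd y).
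\]
The Legendre transform of $Z$ has gradient $\xi(n)$ and Hessian $G^{-1}$,
which is homogeneous of degree $-1$. With $\I$ in the natural
parametrization,
\begin{equation}
\label{eq:G}
y^\top G^{-1}y=\frac{1+\|s_y\|_F^2}{t},\qquad\det G=t^{d+1}\det\I.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
Condition \eqref{eq:M} says that $y^\top G^{-1}y=\beta\cdot y$ on $S$ for
some $\beta=\beta(n)$. In that case, for any direction $v$,
\[
\partial_v\ln\det G=\int(y^\top G^{-1}y)\,(y^\top G^{-1}v)\,m(\dd y)
=\beta^\top GG^{-1}v=\beta\cdot v.
\]
So \eqref{eq:M} is equivalent to
\begin{equation}
\label{eq:M2}
y^\top G^{-1}y=\partial_y\ln\det G\qquad\text{for all }y\in S.
\end{equation}
In \eqref{eq:E} we may assume that $P$ has mass $t>0$, by homogeneity.
Then $J_P=t\I$, and by \eqref{eq:G} the equation becomes
\[
(2\lambda-1)\big(y^\top G^{-1}y-\partial_y\ln\det G\big)
=2\,\partial_y\ln\frac{\alpha}{(w\det\I)^\lambda}.
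\]
The right side is linear in $y$. So for $\lambda\neq1/2$ this equation
implies \eqref{eq:M}, hence \eqref{eq:M2}. For every $\lambda$, it
therefore holds if and only if both sides vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
Call a nonempty $B\subseteq S$ a \emph{linear event} if its indicator is
the restriction of a linear form $\ell_B$. Then $n_B\deq\ell_B(n)$ counts
the observations in $B$. The set $S$ is a linear event, and so is the
difference of two strictly nested ones. Below, $A$, $B$, $C$ always
denote linear events.

In a coin family, ``coin $i$ is tossed'', ``it shows heads'' and ``it shows
tails'' are linear events, and the ML estimates of $q_i$ and $1-q_i$ are
ratios of their counts. So the mass of $m$ at $y$ is
\begin{equation}
\label{eq:horncoin}
m_y(n)=\prod_{B\ni y}n_B^{\kappa_B}
\end{equation}
with integers $\kappa_B$. Then
$y^\top G^{-1}y=\partial_y\ln m_y=\sum_B\kappa_B\ell_B(y)/n_B$ is linear
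in $y$, which is \eqref{eq:M}. For later use, \eqref{eq:M2} now gives
\begin{equation}
\label{eq:det}
\det G\propto\prod_Bn_B^{\kappa_B}.
\end{equation}

Conversely, assume \eqref{eq:M}. By \eqref{eq:M2}, Lemma~\ref{lem:two}
applies to the set $S\cup\{0\}$ and the Legendre transform of $Z$, with
$F_1=\ln\det G$ and $F_0=0$. The two-valued forms are the multiples of the
$\ell_B$. So on some ball
\[
G^{-1}=\sum_B\kappa_B\,\frac{\ell_B\otimes\ell_B}{n_B}
\]
with real $\kappa_B$. As $G^{-1}$ is invertible, the $\ell_B$ span the
dual of $\R^{d+1}$. Taking $\ell_S$ and $d$ others as coordinates, we get
$S\subseteq\{1\}\times\{0,1\}^d$. In particular $S$ is finite.

Put $z_i=e^{\xi_i}$ for $0\leq i\leq d$, and
$Z_D\deq\sum_{y\in D}\nu_yz^y$ for $D\subseteq S$, so that $n_B=Z_B$.
Integrating the formula for $G^{-1}$ gives constants $k_y>0$ with
\[
\nu_yz^y=k_y\prod_{B\ni y}Z_B^{\kappa_B}\qquad(y\in S).
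\]
By analyticity this holds for all $\xi$. Replacing $\xi$ by
$\xi-h(\ell_S-\ell_C)$ and letting $h\to\infty$, we obtain for every
linear event $C$
\begin{equation}
\label{eq:H}
\nu_yz^y=k_y\prod_{B\ni y}Z_{B\cap C}^{\kappa_B}\qquad(y\in C).
\end{equation}
We show by induction on $d$ that this identity, together with the fact
that the $\ell_B$ span the dual space, forces a coin family. For $d=0$
there is one outcome and no coin. Let $d\geq1$.

\emph{Factors.}
Each $Z_C$ has degree at most one in each variable. So it is a monomial
times a product of irreducible non-monomial polynomials, all in disjoint
sets of variables. Call these polynomials, up to scalars, the
\emph{factors} of $C$, and let $\omega(C)$ be their number. No terms
combine in such a product. Hence numbers of terms multiply, and $C$ is a
translate of the Cartesian product of the exponent sets of its factors.
Fixing all components but that of a factor $g$ gives a \emph{$g$-fiber}
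of $C$.

Say that $B$ \emph{cuts} $g$ if $\ell_B$ is not constant on the exponent
set of $g$. A linear event cuts none of its own factors. A sum of two
nonconstant functions of separate arguments takes at least three values.
So either $\ell_B$ is constant on $C$, or $B$ cuts exactly one factor $g$
of $C$, and then
\begin{equation}
\label{eq:cut}
Z_{B\cap C}=g_B\,Z_C/g,
\end{equation}
where $g_B$ consists of some but not all of the terms of $g$. Say that a
factor $g$ of $C$ is \emph{free in $C$} if it is cut by some
$B\subseteq C$.

Logarithmic derivatives of distinct irreducible polynomials are linearly
independent. So each irreducible polynomial has the same total exponent
on both sides of \eqref{eq:H}. We need four facts.

(a) \emph{If $A$ is a minimal linear event, then $\kappa_A=1$.}
In \eqref{eq:H} with $C=S$ and $y\in A$, replace $\xi$ by $\xi-h\ell_A$
and let $h\to\infty$. Both $z^y$ and $Z_A$ are multiplied by $e^{-h}$,
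while every other $Z_B$ has a positive limit.

(b) \emph{We have $\sum_{B\supseteq C}\kappa_B=1-\omega(C)$.}
Fix $y\in C$. The exponent of $z_0$ in \eqref{eq:H} gives
$\sum_{B\ni y}\kappa_B=1$. By \eqref{eq:cut}, a factor $g$ of $C$ divides
$Z_{B\cap C}$ exactly when $B$ does not cut $g$. Its total exponent is
zero, so the $\kappa_B$ with $B\ni y$ cutting $g$ sum to $1$. Finally,
each $B\ni y$ either contains $C$ or cuts exactly one of its factors.

(c) \emph{If $g$ is free in $C$ and is a factor of $C'$, then
$C'\subseteq C$.}
Let $B\subseteq C$ cut $g$. On each $g$-fiber of $C'$, the form $\ell_B$
is not constant, so the fiber meets $B$ and hence $C$. The form $\ell_C$
is constant on the fiber, so the fiber lies in $C$.

(d) \emph{If $\kappa_C\neq0$ and $C$ has a free factor $g$, then it has a
second one.}
Take $y\in C$ and use \eqref{eq:H} for the event $S$. The total exponent
of $g$ is zero, so $g$ is a factor of some $B\neq C$. By (c),
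$B\subsetneq C$. So $B$ cuts a factor of $C$, and this factor is not $g$.

\emph{Descent.}
The event $S$ has a free factor, since there is a linear event other than
$S$. Among all pairs $(C,g)$ with $g$ free in $C$, choose one for which
$g$ has the fewest terms. Let $A\subseteq C$ be a minimal linear event
that cuts $g$. We claim that $g_A$ is a single term.

If not, $\omega(A)\geq\omega(C)$ by \eqref{eq:cut}. By (b),
\[
\sum_{B\supseteq A,\ B\not\supseteq C}\kappa_B=\omega(C)-\omega(A)\leq0.
\]
By (a), the term $B=A$ equals $1$. So there is $C'\supsetneq A$ with
$C'\not\supseteq C$ and $\kappa_{C'}\neq0$. The factor of $C'$ cut by $A$
is free in $C'$. By (d), $C'$ has another free factor $g'$, and $g'$
divides $Z_A$ by \eqref{eq:cut}. By (c), $g'$ is not a factor of $C$. So
$g'$ divides $g_A$ and has fewer terms than $g$. This contradiction
proves the claim.

\emph{The last coin.}
Let $B\subseteq C$ cut $g$. Take minimal linear events $A_0\subseteq B$
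and $A_1\subseteq C\setminus B$. Neither contains a whole $g$-fiber of
$C$, so both cut $g$. By the claim and \eqref{eq:cut},
$Z_{A_1}=c\,z^vZ_{A_0}$ for some $c>0$ and some vector $v$. That is,
$A_1=A_0+v$ and $\nu_{y+v}=c\,\nu_y$ for $y\in A_0$. In particular
$\ell_{A_1}(v)=1$.

Let $S'\deq S\setminus A_1$. The linear isomorphism
\[
y\mapsto\big(y-\ell_{A_1}(y)\,v,\ \ell_{A_1}(y)\big)\in\ker\ell_{A_1}\times\R
\]
sends $S$ onto $(S'\times\{0\})\cup(A_0\times\{1\})$. So $S'$ spans
$\ker\ell_{A_1}$, and the restrictions of the $\ell_B$ span the dual of
this space. By \eqref{eq:H} with $C=S'$, the induction hypothesis applies:
the family on $S'$ is a coin family with $d-1$ coins. Add a coin $d$,
tossed when $\ell_{A_0}=1$. The resulting set of outcomes is $S$. Since
$\ln\nu$ is affine on $S'$ and $\nu_{y+v}=c\,\nu_y$, it is affine on $S$.
So $\nu$ generates the same family as the counting measure, namely
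\eqref{eq:coin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We have $\pSNML(y)=m_y(n+y)/N(n)$ with $N(n)\deq\sum_ym_y(n+y)$. Put
$R_{xy}\deq x^\top G^{-1}y$. Then $\partial_ym_x=m_xR_{xy}$ and
$\partial_yR_{yy}=-\sum_xm_xR_{xy}^3$. Since $m_y$ is homogeneous of
degree $1$ and $\sum_ym_yR_{yy}=d+1$, a Taylor expansion gives
\begin{equation}
\label{eq:N}
N(n)=t+d+1+\frac{\rho(\mu)}t+O(1/t^2),
\end{equation}
where, evaluating at $n=(1,\mu)$,
\[
2\rho=\sum_ym_yR_{yy}^2-\sum_{x,y}m_xm_yR_{xy}^3.
\]
Let $f_0,\dots,f_d$ be any orthonormal basis of the linear functions in
$L^2(p_\theta)$, and let $\perp$ denote the projection orthogonal to them.
As $R_{xy}=\sum_if_i(x)f_i(y)$,
\begin{equation}
\label{eq:rho}
2\rho=\sum_{i,j}\|f_if_j\|^2-\sum_{i,j,k}\langle f_if_j,f_k\rangle^2
=\sum_{i,j}\|(f_if_j)^\perp\|^2.
\end{equation}
With $f_0=1$, the second fundamental form of $2\sqrt{p_\theta}$ in the
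sphere is $\frac12(f_if_j)^\perp\sqrt{p_\theta}$ for $i,j\geq1$. Its
squared norm is $\rho/2$, and its trace is zero by \eqref{eq:M}. The Gauss
equation yields
\begin{equation}
\label{eq:gauss}
\Scal=\frac{d(d-1)}4-\frac\rho2.
\end{equation}

Next, $p^\pi(y)=M(n+y)/M(n)$, where $M(n)$ is the Bayesian probability of
a sequence with sum $n$. By \eqref{eq:horncoin} the maximized
log-likelihood is $\sum\kappa_Bn_B\ln n_B-t\ln t$. Laplace's method for
the prior $\det\I\,\dd\theta$ gives
\[
\ln M(n)=\sum_B\kappa_Bn_B\ln n_B-t\ln t-\frac d2\ln t+\frac12\ln\det\I
+\mathrm{const}+\cdots,
\]
where the dots stand for an asymptotic series in $1/t$, with coefficients
smooth in $\mu$, uniform on compact sets. By Stirling's formula,
\eqref{eq:G}, \eqref{eq:det} and $\sum\kappa_Bn_B=t$, the logarithm of
$\prod_B(n_B!)^{\kappa_B}/(t+d)!$ has an expansion of the same form. So
there are smooth $h,h_2$ with
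\[
M(n)=\mathrm{const}\cdot\frac{\prod_B(n_B!)^{\kappa_B}}{(t+d)!}\,
\exp\Big(\frac{h(\mu)}t+\frac{h_2(\mu)}{t^2}+O(1/t^3)\Big).
\]
Adding $y$ moves $\mu$ by $(T(y)-\mu)/(t+1)$. By \eqref{eq:horncoin},
\[
p^\pi(y)=\frac{m_y(n+y)}{t+d+1}
\Big(1+\frac{\partial_\mu h\cdot(T(y)-\mu)-h}{t^2}+O(1/t^3)\Big).
\]
Sum over $y$. Since $\sum_ym_y(n+y)(T(y)-\mu)=O(1)$, comparison with
\eqref{eq:N} shows that $h=\rho$. Therefore
\[
\frac{p^\pi(y)}{\pSNML(y)}=1+\frac{\partial_\mu\rho\cdot(T(y)-\mu)}{t^2}+O(1/t^3).
\]
The numerator is $\langle\partial_\theta\rho,s_y\rangle_F$, so
\eqref{eq:gauss} gives \eqref{eq:second}.

For a product of multinomials, both predictors are the product of the
add-one rules of the factors. The Fisher metric is a product of round
metrics, so $\Scal$ is constant.

For any other coin family, let $i$ be the first index such that coins
$1,\dots,i$ do not form a product of multinomials. The function $c_i$ is a
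two-valued sum of functions of the earlier multinomial variables, so it
depends on at most one of them. If it were constant, coin $i$ would add an
independent factor. If it were the indicator of a single category, coin
$i$ would split that category in two. So $c_i$ is the indicator of an
event $C$ made of at least two, but not all, categories of one variable.
Let $A$ be one of these categories, and put
\[
u\deq\ell_A-\Pr(A\mid C)\,\ell_C,\qquad v_k\deq b_k-q_kc_k.
\]
The $v_k$ are martingale differences, and together with $1$ they span the
linear functions. As $u$ depends only on $b_1,\dots,b_{i-1}$, the product
$uv_i$ is orthogonal to $1$ and to $v_k$ for $k\neq i$. It is also
orthogonal to $v_i$, because $\E[uv_i^2]=q_i(1-q_i)\,\E u=0$. Moreover
$\|uv_i\|^2=\|u\|^2\|v_i\|^2/\Pr(C)$. Including $u/\|u\|$ and
$v_i/\|v_i\|$ in the basis in \eqref{eq:rho} gives $\rho\geq1/\Pr(C)$.
Since $\Pr(C)$ can be arbitrarily small, $\Scal$ is unbounded.
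\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
When $y$ is observed, the maximized log-likelihood increases by
$\ln\pML(y)+\|s_y\|_F^2/(2t)+O(1/t^2)$. By \eqref{eq:snml}, which in an
exponential family is uniform for $\thML_t$ in a compact set, the regret
increases by
\[
\frac d{2t}+\Big(\frac12-\lambda\Big)\frac{\|s_y\|_F^2-d}{t}+O(1/t^2).
\]
For a coin family, \eqref{eq:G} and \eqref{eq:M2} give
$(\|s_y\|_F^2-d)/t=\partial_y\ln\det\I$. Up to $O(1/t^2)$ this is the
increment of the bounded quantity $\ln\det\I(\thML_t)$, so the middle
terms sum to $O(1)$.

For any other family, \eqref{eq:M} fails at some $\theta$. Let $u\neq0$ be
the component of $\|s_y\|_F^2$ orthogonal to the affine functions of $T$
in $L^2(p_\theta)$. For small $\varepsilon$,
$(1+\varepsilon u)p_\theta$ is a probability measure giving $T$ the same
mean as $p_\theta$. Take a sequence whose empirical distribution converges
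to it. Then $\thML_t\to\theta$, and the time average of $\|s_y\|_F^2-d$
tends to $\varepsilon\|u\|^2$. By partial summation, the regret is
equivalent to
$\big(\frac d2+(\frac12-\lambda)\varepsilon\|u\|^2\big)\ln t$. Choose
$\varepsilon$ with the sign of $\frac12-\lambda$.
\end{proof}

\end{document}
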